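# Sharp Bounds on the Prior-Expected Number of Discoveries of Gaussian Latent Knockoff Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable selection procedure is judged by its error guarantee and by how much it discovers. The latent knockoff filter of Focardi-Olmi, Gottard, Guindani and Vannucci integrates the knockoffs out of a Gaussian linear model and allows any swap-invariant prior and any antisymmetric statistic. We determine how much can be gained from this freedom when the Gaussian law of the $p$ covariates is known and the prior is proper. For every precision matrix, nondegenerate Gaussian knockoff construction and sample size $n$, the largest prior-expected number of discoveries, capped at $n$, has order $K_n+\min\{p,\log 2n\}$. The constants depend only on the nominal level, and $K_n$ is an explicit determinantal quantity that involves neither the signal strength nor the noise level. For a design whose graph consists of cliques of size $d$, with $n\ge p$, the best order over all such knockoff constructions is $\min\{p,\sqrt{np/d}\}$. In this design, with data drawn from the original spike-and-slab prior and $p\ll n\ll pd$, a classical knockoff filter finds almost every included variable, while the latent filter finds a vanishing fraction. For the same design we also give a bound at a fixed regression parameter, which holds for every proper swap-invariant prior.

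## 1 Introduction

Control of the false discovery rate (FDR) has become a standard requirement in variable selection. The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) meets it by making each covariate compete with a synthetic copy. In the model-X version the copies are random, so two analyses of the same data can disagree.

Bayesian versions remove this variability by treating the copies as missing data. Gu and Yin (2021) proposed selecting variables through the posterior signs of antisymmetric statistics. Focardi-Olmi et al. (2024) recast the construction as a parameter expansion of the ordinary linear model and combined it with a Gaussian graphical model for the covariates. Their Proposition 1 is stated for every swap-invariant prior and every antisymmetric statistic. It rests on an upper bound for the posterior null probability, which they argue is insensitive to dependence among the covariates. This leaves open for how many variables the bound can be small, and whether a better prior or statistic would increase that number.

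In this work we answer both questions up to constants, for a known precision matrix and proper priors. Discoveries are averaged over the prior predictive law, which is the joint model in which the Bayesian FDR is defined. We prove an exponential tail bound that holds for all priors and statistics in the class. We then construct priors that attain its order, up to a cap at the sample size.

The bound does not improve with the signal strength. The intuition is that a swap-invariant prior assigns about half of the effects to knockoffs, and the unobserved part of those knockoffs acts as noise. Larger effects therefore bring proportionally more noise. In a design with cliques of size $d$, this raises the number of observations needed from about $p$ for the classical filter to about $pd$ for the latent one.

Earlier power analyses concern observed knockoffs. Liu and Rigollet (2019), Ke et al. (2020) and Spector and Janson (2022) study correlated designs, and Spector and Fithian (2022) study statistics that are asymptotically optimal on average over a prior. The closest work is Li and Fithian (2021), who bound the power of all fixed-X knockoff filters. Their bounds depend on the signal-to-noise ratio and cease to restrict power as it grows. They also do not cover selection by posterior signs. We know of no earlier power bound for the latent filter.

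Section 2 reviews the filter and gives the matching bounds. Section 3 applies them to block-structured covariates, and Section 4 discusses their scope. Deferred proofs are in the Supplementary Material at the end.

## 2 Methods

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors, with $\Omega=\Sigma^{-1}$ known, and let $D=\{(x_i,y_i)\}_{i=1}^n$. The level $q\in(0,1)$ is fixed. We write $c_q,C_q$ for positive constants that depend only on $q$ and may change from line to line.

### 2.1 A review of the latent knockoff filter

Put $S=\operatorname{diag}(s)$. As in Focardi-Olmi et al. (2024), we require $A=2S-S\Omega S\succ0$, and we call such an $s$ *admissible*. The knockoffs are $\tilde x_i=(I-S\Omega)x_i+u_i$, with independent $u_i\sim N(0,A)$. The response is $x_i^T\beta+\tilde x_i^T\tilde\beta$ plus $N(0,\sigma^2)$ noise, with $\sigma>0$. Integrating out $u_i$ gives
$$
y_i\mid x_i\sim N(x_i^T\alpha,\tau^2),\qquad \alpha=\beta+(I-\Omega S)\tilde\beta,\qquad \tau^2=\sigma^2+\tilde\beta^TA\tilde\beta. \tag{1}
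$$
Variable $j$ is null when $\alpha_j=0$.

A *latent knockoff filter* is specified by a prior $\Pi$ on $\theta=(\beta,\tilde\beta,\sigma)$ and a statistic $W(\theta)\in\mathbb R^p$.

- The prior is proper and is invariant under exchanging $\beta_j$ with $\tilde\beta_j$, for each $j$. It may depend on $n$, $\Omega$ and $s$, but not on the data.
- The same exchange negates $W_j$ and leaves the other coordinates of $W$ unchanged.

With $\psi_j=\mathbb E[\operatorname{sgn}W_j\mid D]$, the filter returns a largest set $\widehat{\mathcal S}$ satisfying
$$
\sum_{j\in\widehat{\mathcal S}}(1-\psi_j)\le q\,|\widehat{\mathcal S}|. \tag{2}
$$
Ties are broken by a fixed rule. This is the selection rule in Proposition 1 of Focardi-Olmi et al. (2024). We do not use the error guarantee stated there.

Write $\mathbb P_\Pi$ for the joint law of $(\theta,D)$. The quantity of interest is
$$
R_n(\Omega,s)=\sup_{\Pi,W}\ \mathbb E_\Pi|\widehat{\mathcal S}|.
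$$

### 2.2 Constructing resolvable sets

Admissibility implies that all $s_j$ are positive and that
$$
B=S^{1/2}\Omega S^{1/2}\quad\text{satisfies}\quad 0\prec B\prec 2I.
$$
Define $v_j=\sqrt{s_j}\,\Omega^{1/2}e_j$ and $a_j=(2I-B)^{1/2}e_j$. These two families have Gram matrices $B$ and $2I-B$. With $\mu=\Sigma^{1/2}\alpha$, Equation (1) gives
$$
\mu=\Sigma^{1/2}(\beta+\tilde\beta)-\sum_j\sqrt{s_j}\,\tilde\beta_jv_j,\qquad
\tau^2=\sigma^2+\Big\|\sum_j\sqrt{s_j}\,\tilde\beta_ja_j\Big\|^2. \tag{3}
$$
We denote the corresponding law of $D$ by $P_{\mu,\tau}$.

For $r\ge1$, call a nonempty set $T\subseteq\{1,\dots,p\}$ *$r$-resolvable* if
$$
\log\det\Big(I+\frac n{|T|}B_{UU}\Big)\ge r|U|\qquad\text{for all }U\subseteq T. \tag{4}
$$
Let $K_n$ be the largest size of a $1$-resolvable set, or zero if there is none. Conditions of the form (4), and their submodular structure, are familiar from Gaussian multiple-access channels (Tse and Viswanath, 2005).

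Taking $U=\{j\}$ in a largest set gives $K_n\le nB_{jj}$ for each of its elements. Hence
$$
K_n\le n\max_jB_{jj}\le2n,\qquad K_n\le\sqrt{n\operatorname{tr}B}. \tag{5}
$$
Next, let $N=\#\{j:B_{jj}>1\}$. Since $\log(1+4\lambda)\ge\lambda$ on $[0,2]$, the left side of (4) is at least $\operatorname{tr}B_{UU}$ whenever $|T|\le n/4$. Therefore
$$
K_n\ge\min\{N,\lfloor n/4\rfloor\}. \tag{6}
$$

The following lemma is used for both the upper and the lower bound.

**Lemma 1.** *Let $k\ge1$ be an integer, and suppose that no set of size $k$ is $r$-resolvable. Then there is a set $J$ with $|J|<k$ such that, for all weights $w_j\ge0$ with $\sum_{j\notin J}w_j\le1$,*
$$
\log\det\Big(I+n\sum_{j\notin J}w_jv_jv_j^T\Big)\le(2r+e^r-1)k.
$$
*Consequently, an $r$-resolvable set of size $k$ exists whenever $1\le k<K_n/(2r+e^r)$.*

*Proof.* Set $M_U=I+(n/k)\sum_{j\in U}v_jv_j^T$ and
$$
F(U)=\log\det M_U=\log\det\big(I+(n/k)B_{UU}\big).
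$$
For $j\notin U$,
$$
F(U\cup\{j\})-F(U)=\log\big(1+(n/k)v_j^TM_U^{-1}v_j\big).
$$
This increment is nonnegative and decreases as $U$ grows, so $F$ is increasing and submodular.

Choose $J$ maximal under inclusion such that $F(U)\ge r|U|$ for all $U\subseteq J$. A subset of $J$ of size $k$ would be $r$-resolvable, so $|J|<k$. Let $V\subseteq J$ maximize $2r|V|-F(V)$. Comparison with the empty set gives $F(V)\le2rk$.

Fix $j\notin J$. By maximality of $J$, some $U\subseteq J$ has $F(U\cup\{j\})<r(|U|+1)$. The choice of $V$ and submodularity give
$$
2r|U\setminus V|\le F(U\cup V)-F(V)\le F(U)-F(U\cap V)<r(|U\setminus V|+1).
$$
Thus $U\subseteq V$, and
$$
F(V\cup\{j\})-F(V)\le F(U\cup\{j\})-F(U)<r.
$$
It follows that $nv_j^TM_V^{-1}v_j\le(e^r-1)k$. For $\Gamma=n\sum_{j\notin J}w_jv_jv_j^T$ we obtain
$$
\log\det(I+\Gamma)\le\log\det(M_V+\Gamma)\le F(V)+\operatorname{tr}(M_V^{-1}\Gamma)\le(2r+e^r-1)k.
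$$

For the last assertion, suppose that there is no $r$-resolvable set of size $k$. Take a $1$-resolvable $T$ of size $K_n$ and put weights $1/K_n$ on $T\setminus J$. Then $K_n-k\le|T\setminus J|\le(2r+e^r-1)k$, a contradiction. ∎

### 2.3 Bounding the number of discoveries

We start with a bound that applies to every filter in the class.

**Proposition 1.** *For every admissible $s$, every latent knockoff filter and every integer $k>\max\{K_n,N,\log2n\}$,*
$$
\mathbb P_\Pi\Big(|\widehat{\mathcal S}|\ge\frac{1600\,k}{(1-q)^2}\Big)\le\frac{6e^{-k}}{1-q}.
$$
*In particular, $R_n\le C_q(K_n+N+\log2n)$.*

The proof combines the characteristic function method for small-ball probabilities (Halász, 1977) with a covering argument in the spirit of Yang and Barron (1999). It uses the following case of Theorem 1(i) of Chen et al. (2015). If $\xi$ is a centered Gaussian vector whose covariance $C$ satisfies $C\preceq2\operatorname{diag}(C)$, then for nonnegative measurable functions $f_j$,
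$$
\mathbb E\prod_jf_j(\xi_j)\le\prod_j\big(\mathbb Ef_j(\xi_j)^2\big)^{1/2}. \tag{7}
$$

*Proof.* **Step 1: reduction to random signs.** Put $L=1600k/(1-q)^2$ and
$$
\mathcal E=\Big\{|\widehat{\mathcal S}|\ge L,\ \ \sum_{j\in\widehat{\mathcal S}}\operatorname{sgn}W_j\ge\tfrac{1-q}2|\widehat{\mathcal S}|\Big\}.
$$
The average sign over a nonempty $\widehat{\mathcal S}$ is at most one, and by (2) its posterior mean is at least $1-q$. Hence $\mathbb P_\Pi(\mathcal E\mid D)\ge(1-q)/2$ when $|\widehat{\mathcal S}|\ge L$. It suffices to prove that $\mathbb P_\Pi(\mathcal E)\le3e^{-k}$.

Condition on $\sigma$ and on all the unordered pairs $\{\beta_j,\tilde\beta_j\}$, and set $b_j=\sqrt{s_j}\,|\beta_j-\tilde\beta_j|/2$. By swap invariance, the signs $\varepsilon_j=\operatorname{sgn}(\beta_j-\tilde\beta_j)$ are independent and uniform, where an auxiliary random sign is used if $b_j=0$. By (3), there are fixed vectors $\mu_0,a_0$ such that
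$$
\mu=\mu_0+\sum_j\varepsilon_jb_jv_j,\qquad\tau^2=\sigma^2+\Big\|a_0-\sum_j\varepsilon_jb_ja_j\Big\|^2.
$$
Moreover, $\operatorname{sgn}W_j=\chi_j\varepsilon_j$ for fixed $\chi_j\in\{-1,0,1\}$, with $\chi_j=0$ if $b_j=0$.

Let $\mathcal I=\{j:b_j>0,\ B_{jj}\le1\}$. If $|\mathcal I|\le8k$, at most $9k$ statistics are nonzero and $\mathcal E$ is impossible. Otherwise choose $t>0$ such that
$$
\sum_{j\in\mathcal I}\min(b_j^2/t^2,1)=8k,\qquad\text{and put }\rho=t\sqrt{8k}.
$$

**Step 2: the latent noise rarely cancels.** Let $g\sim N_p(0,I)$. The variables $g^Ta_j$, $j\in\mathcal I$, have variances at least one and covariance matrix at most $2I$, so (7) applies to them. For $\xi\sim N(0,x)$,
$$
\mathbb E\cos^2\xi=\tfrac12(1+e^{-2x})\le e^{-\min(x,1)/2}.
$$
Using $e^{-\|z\|^2/2}=\mathbb Ee^{ig^Tz}$ and averaging first over the signs, we find
$$
\mathbb Ee^{-\tau^2/(2t^2)}\le\mathbb E\prod_{j\in\mathcal I}\big|\cos(b_jg^Ta_j/t)\big|\le e^{-2k}.
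$$
Markov's inequality now gives
$$
\mathbb P(\tau<\rho/2)\le e^{-k}. \tag{8}
$$

**Step 3: the likely means have a small cover.** Take $J$ from Lemma 1 with $r=1$, and let $H=\{j\in\mathcal I\setminus J:b_j<t\}$. Then $\sum_{j\in H}b_j^2\le\rho^2$. At most $N+|J|+8k\le10k$ indices outside $H$ have $b_j>0$. Call their signs the *outer signs*. Define
$$
Z=\frac{\sqrt n}\rho\sum_{j\in H}\varepsilon_jb_jv_j,\qquad\Gamma=\frac n{\rho^2}\sum_{j\in H}b_j^2v_jv_j^T.
$$
Lemma 1 gives $\det(I+\Gamma)\le e^{4k}$. Let $\lambda_i$ be the eigenvalues of $\Gamma$. Since $\mathbb Ee^{h^TZ}\le e^{h^T\Gamma h/2}$, integration over $h\sim N(0,\frac12(I+\Gamma)^{-1})$ yields
$$
\mathbb E\exp\big\{\tfrac14Z^T(I+\Gamma)^{-1}Z\big\}\le\prod_i\Big(1-\frac{\lambda_i}{2(1+\lambda_i)}\Big)^{-1/2}\le\det(I+\Gamma)^{1/2}\le e^{2k}.
$$
Call $\varepsilon$ *regular* if $\tau\ge\rho/2$ and $Z^T(I+\Gamma)^{-1}Z\le12k$. By (8) and Markov's inequality, $\varepsilon$ is regular with probability at least $1-2e^{-k}$.

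We now cover the ellipsoid $\{z:z^T(I+\Gamma)^{-1}z\le12k\}$. The component of any of its points in the eigendirections with $\lambda_i\le1$ has squared norm at most $24k$. The number $\ell$ of remaining directions satisfies $2^\ell\le e^{4k}$. The projection of the ellipsoid on these directions contains the centered ball of radius $\sqrt{12k}$ and has at most $e^{2k}$ times its volume. By comparison of volumes, a maximal $\sqrt{12k}$-separated subset of the projection has at most $3^\ell e^{2k}\le e^{10k}$ points. Every point of the ellipsoid lies within squared distance $36k$ of this subset.

For each value of the outer signs we therefore have at most $e^{10k}$ centers, and every regular $\varepsilon$ has a center $\nu$ with
$$
\|\mu-\nu\|^2\le36k\rho^2/n\le144k\tau^2/n. \tag{9}
$$

**Step 4: change of measure.** With the outer signs fixed, $\tau$ ranges over an interval of length at most $2\sqrt2\rho$. Its regular values thus lie within a factor $1+4\sqrt2<e^2$ of each other. Put $\omega^2=\tau^2+\|\mu-\nu\|^2$. By (9), $\log\omega$ lies in an interval of length at most $2+72k/n$. We can round $\omega$ up to a value $\omega'\le e^{1/n}\omega$ in a grid of at most $2n+72k+1\le e^{5k}$ points.

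Altogether, this defines a family $\mathcal Q$ of at most $2^{10k}e^{15k}\le e^{22k}$ laws $P_{\nu,\omega'}$. The family does not depend on $\varepsilon$.

For the densities $f$ of one observation, a Gaussian integral gives $\int f_{\mu,\tau}^2/f_{\nu,\omega}=\omega^2/\tau^2$. Also $f_{\nu,\omega}\le e^{1/n}f_{\nu,\omega'}$. Hence every regular $\varepsilon$ has some $Q\in\mathcal Q$ with
$$
\mathbb E_Q(dP_{\mu,\tau}/dQ)^2\le e(1+144k/n)^n\le e^{145k}.
$$

Let $\mathcal E_\varepsilon$ be the set of data for which $\mathcal E$ occurs with signs $\varepsilon$. For fixed $D$ the set $\widehat{\mathcal S}$ is fixed, so by Hoeffding's inequality the fraction of sign vectors with $D\in\mathcal E_\varepsilon$ is at most $e^{-(1-q)^2L/8}=e^{-200k}$. Thus $\mathbb E_\varepsilon Q(\mathcal E_\varepsilon)\le e^{-200k}$ for each $Q\in\mathcal Q$. The Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb E_\varepsilon P_{\mu,\tau}(\mathcal E_\varepsilon)\le2e^{-k}+e^{73k}\sum_{Q\in\mathcal Q}\mathbb E_\varepsilon\big[Q(\mathcal E_\varepsilon)^{1/2}\big]\le2e^{-k}+e^{95k-100k}\le3e^{-k}.
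$$
Removing the conditioning proves the tail bound. Summing it over $k$ bounds the expectation. ∎

The proof is unchanged if $D$ is coarsened by a known, possibly random, mechanism that does not involve $\theta$. Proposition 1 therefore also covers probit responses and Gaussian survival models with such censoring.

The next result shows that the terms $K_n$ and $\log 2n$ are both needed. It keeps the statistic of Focardi-Olmi et al. (2024) and their requirement that at most one coefficient in each pair be nonzero.

**Proposition 2.** *For every $\Omega$, admissible $s$ and $n$, there is a finitely supported swap-invariant prior, with $\beta_j\tilde\beta_j=0$ for all $j$, for which the filter with $W_j=|\beta_j|-|\tilde\beta_j|$ has Bayesian FDR at most $q$ and*
$$
\mathbb E_\Pi|\widehat{\mathcal S}|\ge c_q\big(K_n+\min\{p,\log2n\}\big).
$$

The proof is in Section S.1. Combining the two propositions gives our main result.

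**Proposition 3.** *For every $n,p\ge1$, every $\Omega\succ0$ and every admissible $s$,*
$$
c_q\big(K_n+\min\{p,\log2n\}\big)\ \le\ \min\{n,R_n(\Omega,s)\}\ \le\ C_q\big(K_n+\min\{p,\log2n\}\big).
$$
*The cap at $n$ may be dropped if $p\le n$, or if $s_j\Omega_{jj}\le1$ for all $j$.*

*Proof.* The lower bound follows from Proposition 2 and $K_n+\log2n\le3n$.

If $N\le K_n$, Proposition 1 and $R_n\le p$ give the upper bound without the cap. This includes the case $N=0$. If $N>K_n$, then (6) gives $n\le4K_n+3$, and the capped bound follows. Finally, the cap is inactive when $p\le n$. ∎

By (5), a simple consequence is
$$
\min\{n,R_n\}\le C_q\Big(\sqrt{n\textstyle\sum_js_j\Omega_{jj}}+\log2n\Big).
$$
The cap cannot be dropped in general, as shown at the end of Section S.1. If the eigenvalues of $B$ are bounded away from zero, the order in Proposition 3 is $\min\{n,p\}$. The result is therefore most restrictive when dependence among the covariates forces $B$ to be small.

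## 3 Application to block-structured covariates

Let $p=md$, and let $\Omega$ consist of $m$ diagonal blocks equal to
$$
\tfrac12(I_d+\mathbf 1\mathbf 1^T). \tag{10}
$$
Up to scale, each block of covariates is obtained by centering $d+1$ independent Gaussian measurements at their average and dropping one of them. The graph is a union of cliques and has $p(d-1)/2$ edges. A single block is the random-design analogue of the comparisons-to-control example of Li and Fithian (2021).

We first optimize over the knockoff construction as well as the prior and the statistic.

**Proposition 4.** *For the design (10) and $n\ge p$,*
$$
c_q\min\{p,\sqrt{np/d}\}\le\sup_{s\text{ admissible}}R_n(\Omega,s)\le C_q\min\{p,\sqrt{np/d}\}.
$$

*Proof.* Within a block, $B\succeq\frac12S^{1/2}\mathbf 1\mathbf 1^TS^{1/2}$. Since $B\prec2I$, the $s_j$ in each block sum to at most $4$. Hence $N\le\operatorname{tr}B\le4m$, and (5) gives
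$$
\max\{K_n,N,\log2n\}\le4\sqrt{nm}. \tag{11}
$$
Proposition 1 yields the upper bound.

For the lower bound, let $d'=\min\{d,\lfloor\sqrt{n/m}\rfloor\}$. Set $s_j=2/(d'+1)$ on $d'$ variables of each block. The submatrix of $B$ on these variables has eigenvalues in $[1/(d'+1),1]$, so $s$ is admissible if its other entries are positive and small enough. Any nonempty set of $k\le md'/4$ of the chosen variables is $1$-resolvable, because $n/\{k(d'+1)\}\ge2$. Thus $K_n\ge\lfloor md'/4\rfloor$, and Proposition 2 applies. ∎

Discovering a fixed fraction of the variables thus requires a sample size of the order of the number of edges, although the graph and its weights are known. With a single block, the prior-expected number of discoveries is $O(\sqrt n)$, however strong the effects favored by the prior.

This loss can occur on data that the classical filter handles well. Recall the prior of Focardi-Olmi et al. (2024). The indicators $\gamma_j$ follow an Ising law. If $\gamma_j=0$, both $\beta_j$ and $\tilde\beta_j$ vanish. If $\gamma_j=1$, one of them, chosen at random, is $N(0,h\sigma^2)$ and the other vanishes.

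**Proposition 5.** *Consider the design (10) with $s_j=2/(d+1)$ for all $j$. Draw the data from the prior just described, with fixed $h>0$, nonnegative Ising hyperparameters and any proper prior on $\sigma$. Suppose that $n/p\to\infty$ and $n/(pd)\to0$. Then:*

1. *With probability tending to one, at least $p/3$ variables have $\gamma_j=1$, and all of these are non-null.*
2. *The latent knockoff filter with this prior and any $W$ satisfies $\mathbb E_\Pi|\widehat{\mathcal S}|=o(p)$.*
3. *The classical model-X knockoff+ filter at level $q$, with the same $s$, freshly drawn knockoffs and the least squares coefficient difference statistic, selects all but $o_P(p)$ of the variables with $\gamma_j=1$.*

The proof is in Section S.2. The Ising and slab hyperparameters used by Focardi-Olmi et al. (2024) satisfy these assumptions.

The exponential tail in Proposition 1 also allows us to move outside the support of the prior. This gives a frequentist statement in which strong signals are present whatever prior is used.

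**Proposition 6.** *Consider the design (10) with $n\ge p$, any admissible $s$ and any latent knockoff filter. For every $t>0$ there is a fixed pair $(\alpha,\tau)$, with $|\alpha_j|\ge t\tau/\sqrt n$ for at least $p/2$ indices, such that*
$$
\mathbb E_{\alpha,\tau}|\widehat{\mathcal S}|\le C_q\big(\sqrt{np/d}+t^2p/d\big).
$$

The proof is in Section S.3. To interpret it, let $2p\le n=o(pd)$ and $\log p\ll t^2\ll d$. Each diagonal entry of the inverse Gram matrix of the design has law $1/\chi^2_{n-p+1}$, so all least squares standard errors are $O(\tau/\sqrt n)$ with probability tending to one. Bonferroni-corrected $t$-tests then find all of these signals with probability tending to one, while the latent filter selects $o(p)$ variables in expectation. This extends to latent filters the type of failure that Li and Fithian (2021) found for fixed-X knockoffs. Proposition 5 exhibits a further loss, which the classical filter does not share.

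## 4 Concluding remarks

For known Gaussian covariates and proper priors, we have determined the order of the largest prior-expected number of discoveries of a latent knockoff filter, capped at the sample size. No choice of swap-invariant prior or antisymmetric statistic improves on this order. Doing better requires a change in the model or in the rule (2).

The results have several limits. Propositions 1–5 concern the prior predictive law, and Proposition 6 asserts that an unfavorable parameter exists. None of them says that the filter is weak at every parameter. The priors that attain the bound are tailored to $\Omega$, $s$ and $n$. The constants have not been optimized and are too large to be informative in small problems. Finally, we have not treated improper priors, estimated precision matrices, or samplers that redraw the knockoffs without conditioning on the response. Such samplers target a different distribution, and Proposition 5 suggests that they may behave quite differently.

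## Supplementary Material

### S.1 Proof of Proposition 2

Fix a set $T$ of size $k$ and nonzero amplitudes $g_j$, $j\in T$. Set $\sigma=1$ and set all coefficients outside $T$ to zero. For $j\in T$ draw independent uniform signs $\varepsilon_j$, and put
$$
(\beta_j,\tilde\beta_j)=\begin{cases}(g_j/\sqrt{s_j},\,0)&\text{if }\varepsilon_j=1,\\ (0,\,g_j/\sqrt{s_j})&\text{if }\varepsilon_j=-1.\end{cases}
$$
Then $\operatorname{sgn}W_j=\varepsilon_j$. By (3), for a fixed vector $\mu_0$,
$$
\mu=\mu_0-\sum_{j:\varepsilon_j=-1}g_jv_j,\qquad\tau^2=1+\Big\|\sum_{j:\varepsilon_j=-1}g_ja_j\Big\|^2.
$$

**Error control.** If $\varepsilon_j=1$, then $\alpha_j$ is a linear function of $g$ with a nonzero coefficient on $g_j$. So, for Lebesgue-almost every $g$, $W_j>0$ implies $\alpha_j\ne0$ for all $j$ and all sign vectors. In that case $\mathbb P(\alpha_j=0\mid D)\le1-\psi_j$, and (2) bounds the Bayesian FDR by $q$. Each construction below works for a set of amplitudes of positive measure, so we may assume this property.

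**Reduction to estimating the signs.** We claim that
$$
\text{if some estimator }\hat\varepsilon\text{ makes at most }qk/8\text{ errors on average, then }\mathbb E_\Pi|\widehat{\mathcal S}|\ge k/4. \tag{12}
$$
Indeed, the Bayes error for $\varepsilon_j$ is $\mathbb E(1-|\psi_j|)/2$, so $\sum_{j\in T}\mathbb E(1-|\psi_j|)\le qk/4$. Also $\mathbb E\psi_j=0$ and
$$
\frac{1+\psi_j}2\le\mathbf 1\{\psi_j\ge1-q\}+\frac{1-|\psi_j|}q.
$$
The set $\{j:\psi_j\ge1-q\}$ therefore has expected size at least $k/4$. It satisfies (2), which proves (12).

We take $\hat\varepsilon$ to be a maximum likelihood estimator. The probability that it returns $\varepsilon'$ when the truth is $\varepsilon$ is at most the Hellinger affinity of the two laws, which equals
$$
\Big(\frac{2\tau\tau'}{\tau^2+\tau'^2}\Big)^{n/2}\Big(1+\frac{\|\mu-\mu'\|^2}{2(\tau^2+\tau'^2)}\Big)^{-n/2}. \tag{13}
$$
Suitable amplitudes are found by the random coding method of information theory.

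**(a) Signs carried by the mean.** Put $r=(1280/q)\log(128/q)$ and let $1\le k<K_n/(2r+e^r)$. Lemma 1 provides an $r$-resolvable set $T$ of size $k$, and (5) gives $n\ge rk$.

Draw the $g_j$ independently from $N(0,1/k)$ and condition on $\|g\|^2\le2$, an event of probability at least $1/2$. Then $\tau^2\le5$ for all sign vectors, so (13) is at most
$$
(1+\|\mu-\mu'\|^2/20)^{-n/2}\le2^{-n/2}+e^{-n\|\mu-\mu'\|^2/80}.
$$
If $\varepsilon$ and $\varepsilon'$ differ exactly on $U$, then before conditioning
$$
\mathbb E_ge^{-n\|\mu-\mu'\|^2/80}=\det\Big(I+\frac n{40k}B_{UU}\Big)^{-1/2}\le e^{-r|U|/80}.
$$
Here we used (4) and $\log(1+x/40)\ge\frac1{40}\log(1+x)$.

By a union bound, the probability of more than $qk/16$ errors, averaged over the conditioned amplitudes, is at most
$$
2^{k+1}\big(2^{-n/2}+e^{-rqk/1280}\big)\le2^{k+2}(q/128)^k\le q/16.
$$
The average number of errors is thus at most $qk/8$, and (12) applies to a set of amplitudes of positive measure.

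**(b) Signs carried by the variance.** Let $T$ consist of $k$ indices with $B_{jj}\le1$, and draw the $g_j$ independently and uniformly from $(0,1)$. If $\varepsilon_j\ne\varepsilon'_j$, then $\tau^2-\tau'^2$ is a quadratic in $g_j$ whose leading coefficient has modulus $\|a_j\|^2\ge1$. It can lie in $[-\delta,\delta]$ only if $g_j$ is within $\sqrt\delta$ of one of its two complex roots. This has probability at most $4\sqrt\delta$.

Take $\delta=16^{-k-1}$. There are at most $4^k/2$ pairs of sign vectors, so with probability at least $1/2$ all the variances differ by more than $\delta$. Since $\tau^2\le3k$, the first factor of (13) is then at most $\exp\{-n\delta^2/(144k^2)\}$. Consequently,
$$
\mathbb P(\hat\varepsilon\ne\varepsilon)\le2^k\exp\Big\{-\frac{n\,256^{-k-1}}{144k^2}\Big\}.
$$
For a small enough $c_q$, this is at most $q/8$ whenever $1\le k\le c_q\log2n$. Then (12) applies.

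**(c) One sign.** With $k=1$ and $g_1\to\infty$, expression (13) tends to zero because $a_1\ne0$. So some prior always gives $\mathbb E_\Pi|\widehat{\mathcal S}|\ge1/4$.

The better of (a) and (c) gives at least $c_q(K_n+1)$ expected discoveries. If $N\le p/2$, the better of (b) and (c) gives at least $c_q\min\{p,\log2n\}$. If $N>p/2$, then (6) shows that $K_n+1\ge\frac14\min\{p,\log2n\}$. Choosing the best of these priors completes the proof. ∎

To see why Proposition 3 needs a cap, take $\Omega=I$, $T=\{1,\dots,p\}$ and all amplitudes equal to a large $M$. As $s\uparrow2$, all the variances tend to one, while distinct means remain at least $M$ apart. By (12) and (13), $R_n\ge p/4$ for $s$ close enough to $2$, although $K_n\le2n$.

### S.2 Proof of Proposition 5

The assumptions imply $d\to\infty$. Write $s=2/(d+1)$. The largest eigenvalue of $\Omega$ is $1/s$, so $B\preceq I$ and $\Sigma\succeq sI$.

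Each full conditional probability of $\gamma_j=1$ is at least $1/2$, so $\sum_j\gamma_j$ stochastically dominates a Binomial$(p,1/2)$ variable. Given $\sigma$ and the positions of the nonzero coefficients, $\alpha_j/\sigma$ is centered Gaussian, with variance at least $h(1-s)^2$ when $\gamma_j=1$. This proves part 1.

We have $N=0$, and $K_n\le2n/d$ by (5). Proposition 1 gives $\mathbb E_\Pi|\widehat{\mathcal S}|\le C_q(n/d+\log2n)=o(p)$, which is part 2.

For part 3, regress the response on the covariates and the fresh knockoffs. Given $\theta$, the true coefficient vector is $(\alpha,0)$ and the noise variance is $\tau^2$. The covariance of the $2p$ regressors has the eigenvalues of $sI$ and $2\Sigma-sI$, all of which are at least $s$. By the inverse Wishart mean, each estimated coefficient has mean squared error at most $\tau^2/\{s(n-2p-1)\}$.

Under the prior, $\mathbb E(\tau^2/\sigma^2)\le1+h\operatorname{tr}A\le1+2hsp$. Since $1/s\le p$, each estimation error divided by $\sigma$ has second moment at most
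$$
\eta_n=\frac{(1+2h)p}{n-2p-1}\longrightarrow0.
$$
Put $t=\eta_n^{1/4}$. By Markov's inequality, only $o_P(p)$ of the $2p$ errors exceed $t\sigma$ in absolute value. By the lower bound on the variance of $\alpha_j/\sigma$, only $o_P(p)$ variables with $\gamma_j=1$ have $|\alpha_j|<4t\sigma$.

The classical statistic for variable $j$ is the absolute value of its estimated coefficient minus that of its knockoff. Apart from $o_P(p)$ exceptions, it is at least $-t\sigma$ for every $j$, and at least $2t\sigma$ when $\gamma_j=1$. At the threshold $2t\sigma$, the knockoff+ estimate of the false discovery proportion is therefore $o_P(1)$. With probability tending to one, every variable whose statistic is at least $2t\sigma$ is selected. ∎

### S.3 Proof of Proposition 6

If $t^2>d/8$, the claim follows from $|\widehat{\mathcal S}|\le p$. Otherwise draw $\theta$ from $\Pi$ and put $\alpha^\pm=\alpha\pm t\tau\mathbf 1/\sqrt n$. Let $\mathbb P^\pm$ be the joint law of $\theta$ and of data generated from $(\alpha^\pm,\tau)$.

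Since $\mathbf 1^T\Sigma\mathbf 1=2p/(d+1)$ and $n\ge p$, a Gaussian integral gives
$$
\mathbb E_\Pi\Big(\frac{d\mathbb P^\pm}{d\mathbb P_\Pi}\Big)^2=\Big(1-\frac{4t^2p}{n(d+1)}\Big)^{-n/2}\le e^{4t^2p/d}.
$$
By the Cauchy–Schwarz inequality, Proposition 1 and (11), every integer $k>4\sqrt{np/d}$ satisfies
$$
\mathbb P^\pm\Big(|\widehat{\mathcal S}|\ge\frac{1600k}{(1-q)^2}\Big)\le C_q\,e^{2t^2p/d-k/2}.
$$
Summing these tail probabilities, each truncated at one, gives
$$
\mathbb E^+|\widehat{\mathcal S}|+\mathbb E^-|\widehat{\mathcal S}|\le C_q\big(\sqrt{np/d}+t^2p/d\big).
$$
Hence there is a value of $\theta$ for which this bound holds at both $(\alpha^+,\tau)$ and $(\alpha^-,\tau)$. For each $j$, at least one of $|\alpha_j^+|$ and $|\alpha_j^-|$ is at least $t\tau/\sqrt n$. One of the two vectors therefore has at least $p/2$ such coordinates. ∎
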